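\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exactly Accurate Heuristic Estimators for the Hafnian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chlnx} ask whether partial sums of a hafnian can be merged efficiently into one estimate whose error is uncorrelated with each partial sum and with the estimate itself. Their main algorithm does so up to a tolerance $\varepsilon$, in time polynomial in $1/\varepsilon$ and in a condition number that may be exponential. They conjecture that no polynomial-time algorithm does so exactly.

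We give a merge with $\varepsilon=0$ whose running time does not depend on the condition number. It runs in expected polynomial time with no chance of failure, or in worst-case polynomial time after one random choice that fails with exponentially small probability. The merges of different sets of arguments fit together into a single self-accurate heuristic estimator. This refutes both of their conjectures for expected-time and for randomized algorithms. For deterministic worst-case algorithms, it refutes them under a standard derandomization hypothesis. Our exact merge is nonlinear. We also remove the condition number for approximate linear merges.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a sum has too many terms to evaluate, and that two people have each found a fast way to add up some of them. Adding their answers counts the shared terms twice, while keeping only one answer wastes information. Linear regression settles the matter if we know how many terms are shared. Unfortunately, that number can be as hard to compute as the original sum.

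\citet{chlnx} study this situation as a test case for \emph{heuristic estimators}: algorithms $\GG$ that produce an estimate $\GG(Y\mid\Pi)$ of an expression $Y$ from a set of arguments $\Pi$. Their $Y$ is the hafnian of a Gaussian matrix $\Sigma$, which has one term $X_p=\prod_{\{i,j\}\in p}\Sigma_{ij}$ for each pairing $p$ of $[n]$. An argument is a \emph{pairing structure} $\T$, a formula that computes the sum $X_\T$ of some of these terms. An estimator $f$ is \emph{$X$-accurate} if $\EE[(Y-f)X]=0$, and \emph{self-accurate} if it is $f$-accurate.

They show that finding an exactly accurate linear merge of two arguments is $\mathsf{\#P}$-hard. Their main algorithmic result (Theorem 4.15) merges $m$ arguments approximately, in time polynomial in $1/\varepsilon$ and $1/\sigma_m$, where $\sigma_m$ is the least singular value of the arguments' correlation matrix. They ask whether $\sigma_m$ can be removed, and they conjecture that exact accuracy is intractable even for nonlinear merges (Conjectures 4.10 and 4.11). In this work we remove $\sigma_m$ and $\varepsilon$ together.

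\subsection{A running example}\label{sec:example}
Split $[n]$ into blocks of four, and let $\T$ contain the $K=3^{n/4}$ pairings that respect the blocks. Let $\U$ contain these pairings and one more. Then $\sigma_2=1-\sqrt{K/(K+1)}$, so the earlier running time bound is exponential.

Here is a crude merge: choose one of the $K+1$ pairings $p$ at random and output $g=(K+1)X_p$. This is exactly $X_\T$-accurate and $X_\U$-accurate. It is far too noisy to be self-accurate, since $\EE[(Y-g)g]=-K(K+1)$. However, this deficit is only $2^{O(n)}$. We will see an easily computed estimator $f$, unrelated to $\T$ and $\U$, that has a \emph{surplus} $\EE[(Y-f)f]\ge n^{n/2}2^{-O(n)}$. The surplus can pay for the deficit, and what is left over can be spent by adding noise.

Three difficulties separate this example from a theorem. The right amount of noise is in general hard to compute. The estimates for different sets of arguments must be accurate with respect to one another. Finally, for large arguments the crude merge costs more than the surplus can cover.

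\subsection{Outline of this work}
In Section~\ref{sec:results}, we give definitions and state our results. In Section~\ref{sec:lift}, we handle the first two difficulties, by showing that any accurate estimator of moderate magnitude can be turned into a self-accurate heuristic estimator. In Section~\ref{sec:correctors}, we handle the third and prove our main theorems. Section~\ref{sec:linear} treats linear merges, and Section~\ref{sec:future} discusses what remains open. Three technical proofs appear in the appendix.

\subsection{Related work}
Heuristic estimators were proposed by \citet{cnx}. The problem studied here is due to \citet{chlnx}, and we know of no later improvement on their bounds. We borrow two ideas from them: the input can serve as a random seed, and our polynomial $\Phi$ is the hafnian version of their unique sum estimate for the permanent. Multiaccuracy comes from work on fairness \citep{hkrr,kgz}. \citet{krr} use self-accuracy, under the name self-orthogonality, to analyze networks of least-squares learners.

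Our proofs adapt several known techniques. Lemma~\ref{lem:code} cuts up parse trees, as in the monotone circuit lower bounds of \citet{js}. Choosing weights on a sample so as to reproduce known totals is the calibration method of \citet{ds}, and our use of shifts follows \citet{lautemann}. Equation~\eqref{eq:yhat} is a sign-averaging identity in the style of \citet{glynn}. Lemma~\ref{lem:coin} is a variant of the Bernoulli factory of \citet{huber}.

Lemma~\ref{lem:anti} exposes one row at a time, as in \citet{barvinok}. \citet{zhao} proves much sharper anticoncentration for the Gaussian hafnian itself, whereas we need a bound for every linear combination of its terms. Section~\ref{sec:linear} combines principal component regression with the squared-length sampling of \citet{fkv}.

\section{Exact merges of arguments about the hafnian}\label{sec:results}
\subsection{Motivation and definitions}
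Let $n$ be even, let $d=n/2$, and let $\Ed$ be the set of two-element subsets of $[n]$. The number of pairings of $[n]$ is
\[N=(n-1)!!\ge d!\ge (n/6)^d.\]
Under the distribution $\mathcal D_n$, the entries $\Sigma_{ij}$ for $\{i,j\}\in\Ed$ are independent standard Gaussians. We regard $X_p$ and $Y=\sum_pX_p$ as polynomials on $\RR^\Ed$, evaluated at $\Sigma$ unless another point is named. Let $\V$ be the span of the $X_p$. For $X\in\V$, let $\|X\|$ be the Euclidean norm of its coefficients. The $X_p$ are orthonormal, so
\begin{equation}\label{eq:target}
\EE[YX]=X(\one)\qquad\text{for all }X\in\V,
\end{equation}
where $\one$ is the all-ones point.

We allow a somewhat wider class of arguments than \citet{chlnx}.

\begin{defin}
A \emph{pairing circuit} $\T$ is a directed acyclic graph of gates. Each gate has an index set, a polynomial, and a \emph{support} consisting of pairings of its index set.
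\begin{itemize}
\item A \emph{base} gate has index set $\{i,j\}$ and polynomial $\Sigma_{ij}$. Its support contains the one pairing of $\{i,j\}$.
\item A \emph{sum} gate has two children with the same index set as itself. It computes a linear combination of their polynomials with given rational weights. Its support is the union of their supports.
\item A \emph{product} gate has two children whose index sets partition its own. It multiplies their polynomials. Its support consists of all $p_1\cup p_2$ with $p_1,p_2$ in the children's respective supports.
\end{itemize}
The output gate has index set $[n]$, polynomial $X_\T$ and support $S(\T)$. For a finite set $\Pi$ of pairing circuits, let $S(\Pi)=\bigcup_{\T\in\Pi}S(\T)$, and let $s(\Pi)$ be $n$ plus the sum of the bit lengths of the circuits.
\end{defin}

A pairing structure is a pairing circuit that is a tree, has all weights equal to $1$, and only adds gates with disjoint supports. The children of a product gate have no common descendant, so no term in the expansion of a gate uses a weight twice. Hence pairing circuits can be evaluated at rational points with polynomially many bit operations.

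\begin{defin}\label{def:exact}
A heuristic estimator $\GG$ \emph{merges exactly} if the following holds for every even $n$ and all finite sets $\Pi\subseteq\Pi'$ of pairing circuits on $[n]$. The estimators $f_\Pi=\GG(Y\mid\Pi)$ have finite second moments over $\mathcal D_n$, and
\begin{align}
\EE[(Y-f_\Pi)X]&=0\qquad\text{for all }X\in\{1\}\cup\{X_\T:\T\in\Pi\},\label{eq:acc}\\
\EE[(Y-f_{\Pi'})f_\Pi]&=0.\label{eq:self}
\end{align}
\end{defin}

Equation~\eqref{eq:acc}, together with \eqref{eq:self} for $\Pi'=\Pi$, is the conclusion of Theorem 4.15 of \citet{chlnx} with $\varepsilon=0$. Equation~\eqref{eq:self} for all $\Pi'\supseteq\Pi$ is their definition of a self-accurate heuristic estimator.

Since $\Sigma$ is real, we charge unit cost for arithmetic operations, comparisons and square roots, and we allow the constant $\pi$. Our exact merges use real operations only to read bits from $\Sigma$ and to evaluate explicit formulas. Everything else is an ordinary computation on bits.

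\subsection{Main results}
\begin{theorem}\label{thm:main}
There is a deterministic heuristic estimator that merges exactly and whose expected running time over $\mathcal D_n$ is polynomial in $s(\Pi)$.
\end{theorem}

We can also bound the running time on every input.

\begin{theorem}\label{thm:worst}
Write $s=s(\Pi)$.
\begin{enumerate}[label=(\alph*)]
\item There is a heuristic estimator that takes a parameter $\delta\in(0,1)$, reads from a tape of random bits drawn once and for all, and always halts in time $\mathrm{poly}(s,\log(1/\delta))$. With probability at least $1-\delta$ over the tape, it merges exactly.
\item Suppose that some language in $\mathsf{E}$ needs circuits of size $2^{\Omega(k)}$ at every large input length $k$. Then a deterministic heuristic estimator merges exactly and always halts in time $\mathrm{poly}(s)$.
\item With no hypothesis, a deterministic heuristic estimator merges exactly, always halts in time $s^{O(\log s)}$, and halts in time $\mathrm{poly}(s)$ whenever $\log_2s\le2^{-20}\sqrt n$. Its output is also $X_p$-accurate for every $p\in S(\Pi)$.
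\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:conj}
Conjecture 4.10 of \citet{chlnx} denies that a polynomial-time algorithm can turn two pairing structures $\T,\U$ into a polynomial-time estimator $f$ that is accurate for each of $1$, $X_\T$, $X_\U$ and $f$. Conjecture 4.11 denies that a polynomial-time heuristic estimator can be self-accurate and also, given a suitable short argument, accurate for any $X_\T$. An estimator that merges exactly does both. The short argument for $X_\T$ is $\T$ itself, and strings that are not pairing circuits are ignored.

Thus both conjectures are false for expected polynomial time. By part (a), they are false for worst-case polynomial time with randomness or with polynomial advice. (The estimation algorithms of \citet{chlnx}, including the one in their Theorem 4.15, may be randomized.) For uniform deterministic worst-case time, we need the hypothesis of (b) or the size restriction of (c). That restriction admits all arguments of polynomial or quasipolynomial size once $n$ is large.
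\end{remark}

The proofs have three steps:
\begin{enumerate}[label=(\arabic*)]
\item We show that it suffices to find an accurate estimator bounded by $2^{-7n}\sqrt N$, with no self-accuracy requirement (Proposition~\ref{prop:lift}).
\item We show that $S(\Pi)$ contains an exponentially small fraction of all pairings, unless $\Pi$ is so long that we have time to compute $Y$ (Lemma~\ref{lem:code}).
\item We use this sparsity to build the bounded estimator by linear programming (Section~\ref{sec:calibration}).
\end{enumerate}

\section{From accuracy to self-accuracy}\label{sec:lift}
\subsection{Random bits from the input}
Assume from now on that $n\ge8$. We want to use random bits while remaining a function of $\Sigma$. The bits must not disturb any correlation with $\V$. We arrange this by splitting them into two shares, of which any one pairing sees at most one.

\begin{lemma}\label{lem:bits}
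Let $x\in\{\pm1\}^\Ed$ be the signs of the entries of $\Sigma$, and let $\kappa=(2/\pi)^{d/2}$. One can compute from $\Sigma$ an infinite sequence $\omega$ of independent fair bits, with $O(1)$ operations per bit, such that $\omega$ is independent of $x$ and
\[\EE[X(\Sigma)\mid x,\omega]=\kappa X(x)\qquad\text{for all }X\in\V.\]
\end{lemma}
\begin{proof}
Consider the complex numbers $\zeta_1=|\Sigma_{12}|+\mathrm i|\Sigma_{13}|$ and $\zeta_2=|\Sigma_{14}|+\mathrm i|\Sigma_{15}|$. The numbers $u_k=\frac2\pi\arg\zeta_k$ are uniform on $[0,1]$. Almost surely, the $t$-th binary digit of $u_k$ is $1$ exactly when $\zeta_k^{2^{t+1}}$ has negative imaginary part, so repeated squaring reveals the digits. Let $\omega$ be the bitwise XOR of the two digit sequences.

A pairing $p$ has just one pair containing $1$. Therefore one of $\zeta_1,\zeta_2$ is independent of $x$, $|X_p|$ and the other $\zeta_k$, taken jointly. So $\omega$ is uniform and independent of $(x,|X_p|)$. Also, $|X_p|$ is independent of $x$ and has mean $\kappa$. This proves the claim for $X_p$, and linearity gives the rest.
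\end{proof}

\subsection{Correctors}
\begin{defin}
Let $x$ be uniform on $\{\pm1\}^\Ed$, and let $\omega'$ be an independent sequence of fair bits. A \emph{corrector} for a set $\mathcal X\subseteq\V$ is a function $g(x,\omega')$ such that
\[|g|\le2^{-7n}\sqrt N\qquad\text{and}\qquad\EE[g\,X(x)]=X(\one)\quad\text{for all }X\in\mathcal X.\]
\end{defin}

For large $n$, the crude merge of Section~\ref{sec:example}, evaluated at $x$, is a corrector for $\{X_\T,X_\U\}$.

\begin{prop}\label{prop:lift}
Consider a family of sets $\Pi$ with $|\Pi|<2^n$, each given with a corrector $g_\Pi$ for a set $\mathcal X_\Pi$. There are bounded estimators $f_\Pi$ such that $f_\Pi$ is accurate for every member of $\{1\}\cup\mathcal X_\Pi$, and \eqref{eq:self} holds whenever $\Pi=\Pi'$ or $|\Pi|<|\Pi'|$. Computing $f_\Pi$ takes two evaluations of $g_\Pi$, each on uniformly distributed inputs, and $\mathrm{poly}(n)$ further operations.
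\end{prop}

The rest of this section proves Proposition~\ref{prop:lift}. Let $J=2^n$. From the first bits of $\omega$, read independent uniform variables
\[r\in\{1,2,3,4\},\qquad I,I'\in\{0,\dots,J-1\},\qquad\xi\in\{\pm1\},\qquad\tau\in\{\pm1\}^n.\]
Let $\omega'$ be the rest of $\omega$. These variables are the same for every $\Pi$.

Let $x^*$ be $x$ with every entry $x_{1j}$ negated. Then $X(x^*)=-X(x)$ for $X\in\V$, so $\frac12(g_\Pi(x,\omega')-g_\Pi(x^*,\omega'))$ is again a corrector. We replace $g_\Pi$ by it, so that $\EE[g_\Pi]=0$.

\paragraph{The surplus.} Let $\Phi$ be the elementary symmetric polynomial of degree $d$ in the variables indexed by $\Ed$. It is the coefficient of $t^d$ in $\prod_{\{i,j\}}(1+tx_{ij})$, so it can be computed in polynomial time. It has $M=\binom{|\Ed|}{d}$ monomials, which include every $X_p$. Hence
\begin{equation}\label{eq:phi}
\EE[\Phi(x)]=0,\qquad\EE[\Phi(x)^2]=M,\qquad\EE[\Phi(x)X(x)]=X(\one)\quad\text{for }X\in\V.
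\end{equation}
Since $N=n!/(2^dd!)$ and $M\le n^n/(2^dd!)$, the ratio $\rho=N/M$ satisfies $e^{-n}\le\rho\le1$.

We also need an unbiased stand-in for $Y(x)$. Define
\begin{equation}\label{eq:yhat}
\hat Y=\tau_1\cdots\tau_n\,\Phi\big((\tau_i\tau_jx_{ij})_{\{i,j\}\in\Ed}\big).
\end{equation}
A set of $d$ pairs survives averaging over $\tau$ exactly when it covers each index an odd number of times, that is, when it is a pairing. Thus $\EE[\hat Y\mid x,\omega']=Y(x)$. Also $\EE[\hat Y^2]=M$, by \eqref{eq:phi}.

\paragraph{The estimator.} Let $m=|\Pi|$, and set
\begin{gather*}
\lambda=\frac{4J}{\rho},\qquad\Lambda=\frac{\rho^2M}{4J}=\frac{4JM}{\lambda^2},\\
a_m=\rho\left(\ind{I<m}+\tfrac12\ind{I=m}\right),\qquad\Gamma_\Pi=\left(4\kappa^{-2}-\EE[a_m]\right)g_\Pi,
\end{gather*}
where $\EE[a_m]=\rho(m+\frac12)/J$. Our estimator is $f_\Pi=\kappa F^{(r)}_\Pi$, where
\begin{align*}
F^{(1)}_\Pi&=a_m\Phi(x),\\
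F^{(2)}_\Pi&=\Gamma_\Pi,\\
F^{(3)}_\Pi&=J\xi\,\ind{I<I'}\left(\lambda\Gamma_\Pi\,\ind{I=m}+\lambda^{-1}(\hat Y-\Gamma_\Pi)\,\ind{I'=m}\right),\\
F^{(4)}_\Pi&=\xi\,\ind{I=m}\sqrt{JR_\Pi},
\end{align*}
and
\begin{equation}\label{eq:R}
R_\Pi=\Lambda+(\hat Y-\Gamma_\Pi)\Gamma_\Pi-(J-1-m)\lambda^2\Gamma_\Pi^2-\frac{m}{\lambda^2}(\hat Y-\Gamma_\Pi)^2+\frac{2J}{\lambda^2}(\hat Y^2-M).
\end{equation}
The first branch supplies the surplus $\Lambda$, and the second supplies accuracy. The third cancels the interaction between the correctors of different sets. The fourth spends what remains of the surplus. We never compute that remainder, because $R_\Pi$ estimates it without bias. The last term of \eqref{eq:R} has mean zero, and is there to keep $R_\Pi$ nonnegative.

\begin{claim}
We always have $R_\Pi\ge0$.
\end{claim}
\begin{proof}
Write $\Gamma=\Gamma_\Pi$. We have $1\le\lambda\le4(2e)^n$ and $|\Gamma|\le4(\pi/2)^{n/2}2^{-7n}\sqrt N$. Since $4e^2\sqrt{\pi/2}<38$,
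\[\lambda^2|\Gamma|\le64\,(38/128)^n\sqrt N\le\sqrt M.\]
In \eqref{eq:R}, use $\hat Y\Gamma\ge-\frac12\lambda^2\Gamma^2-\frac12\lambda^{-2}\hat Y^2$ and $(\hat Y-\Gamma)^2\le2\hat Y^2+2\Gamma^2$. The resulting coefficient of $\hat Y^2$ is $(2J-2m-\frac12)\lambda^{-2}\ge0$. The coefficient of $\Gamma^2$ is at least $-(J+m+\frac12)\lambda^2\ge-2J\lambda^2$. Therefore
\[R_\Pi\ge\Lambda-2J\lambda^2\Gamma^2-\frac{2JM}{\lambda^2}\ge\Lambda-\frac{4JM}{\lambda^2}=0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Every branch is bounded and has mean zero, so $f_\Pi$ is bounded and $1$-accurate. Because of $\xi$, the last two branches are uncorrelated with every function of $x$. For $X\in\mathcal X_\Pi$, Lemma~\ref{lem:bits} and \eqref{eq:phi} give
\[\EE[f_\Pi X]=\frac{\kappa^2}{4}\Big(\EE[a_m]+4\kappa^{-2}-\EE[a_m]\Big)X(\one)=X(\one).\]
By \eqref{eq:target}, $f_\Pi$ is $X$-accurate. Using Lemma~\ref{lem:bits} again,
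\[\EE[(Y-f_{\Pi'})f_\Pi]=\frac{\kappa^2}{4}\sum_{k=1}^4\Delta_k,\qquad\text{where }\Delta_k=\EE\left[\big(Y(x)-F^{(k)}_{\Pi'}\big)F^{(k)}_\Pi\right].\]
Let $m'=|\Pi'|$. By \eqref{eq:phi} and the unbiasedness of $\hat Y$,
\[\Delta_1=\EE[a_m(N-a_{m'}M)],\qquad\Delta_2=\EE[(\hat Y-\Gamma_{\Pi'})\Gamma_\Pi].\]

Suppose first that $m<m'$. If $a_m\ne0$ then $a_{m'}=\rho$, so $\Delta_1=0$. The product $F^{(3)}_\Pi F^{(3)}_{\Pi'}$ vanishes unless $(I,I')=(m,m')$. That event has probability $J^{-2}$, and on it the product is $J^2(\hat Y-\Gamma_{\Pi'})\Gamma_\Pi$. Hence $\Delta_3=-\Delta_2$. Finally, $F^{(4)}_\Pi F^{(4)}_{\Pi'}=0$, so $\Delta_4=0$. The four terms sum to zero.

Now suppose that $\Pi=\Pi'$. Only the event $I=m$ contributes to $\Delta_1$, which equals $\frac1J\cdot\frac\rho2\cdot\frac N2=\Lambda$. Among the pairs $I<I'$, there are $J-1-m$ with $I=m$ and $m$ with $I'=m$. Thus
\[\Delta_3=-(J-1-m)\lambda^2\,\EE[\Gamma_\Pi^2]-m\lambda^{-2}\,\EE[(\hat Y-\Gamma_\Pi)^2].\]
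Comparing with \eqref{eq:R}, we find $\Delta_1+\Delta_2+\Delta_3=\EE[R_\Pi]=-\Delta_4$.
\end{proof}

\section{Constructing correctors}\label{sec:correctors}
Throughout this section, $s$ is an integer with $s\ge s(\Pi)$.

\subsection{Short arguments cover few pairings}
\begin{lemma}\label{lem:code}
There is an integer $\ell$ with $2^\ell\le(16\log_2s)^d$, together with a map $\Enc:S(\Pi)\to\{0,1\}^\ell$ and a map $\Dec$ on $\{0,1\}^\ell$, such that $\Dec(\Enc(p))=p$. In particular, $|S(\Pi)|\le2^\ell$. The integer $\ell$, both maps, and membership in $S(\Pi)$ can be computed in time $\mathrm{poly}(s)$.
\end{lemma}
\begin{proof}
Given a pairing $p$, call a gate \emph{active} if its support contains a subset of $p$. The active gates can be found from the bottom up, and $p\in S(\Pi)$ exactly when some output gate is active. In that case, descend from the first active output, taking the first active child of each sum gate and both children of each product gate. After contracting the sum gates, we have a binary tree whose leaves are the pairs of $p$. The index sets of the children of each node partition the index set of that node.

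Let $k$ be the least power of two with $k\ge\log_2s$. We divide $[n]$ into blocks by visiting the nodes in post-order. If at least $k$ elements of the current node's index set are not yet in a block, we make those elements a new block and record the gate. The elements left at the end form one last block. Fewer than $k$ elements of a node's index set remain unassigned after it is visited, so each block has at most $2k$ elements. Each block is a union of pairs of $p$, and at most $n/k$ gates are recorded.

The list of recorded gates determines the blocks. There are fewer than $2^k$ gates, so this list, padded with blanks, fits in $n$ bits. To finish describing $p$, repeatedly take the least element not yet paired and give the position of its partner within their block. This takes $d\log_2(2k)$ bits. Thus we may take $2^\ell=2^n(2k)^d=(8k)^d\le(16\log_2s)^d$. The map $\Dec$ reverses these steps, and returns an arbitrary pairing on a malformed string.
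\end{proof}

This already extends the crude merge of Section~\ref{sec:example} to arbitrary overlapping arguments.

\begin{claim}\label{claim:sample}
If $\log_2s\le2^{-20}\sqrt n$, then $\{X_p:p\in S(\Pi)\}$ has a corrector computable in worst-case time $\mathrm{poly}(s)$.
\end{claim}
\begin{proof}
Draw a uniform $c\in\{0,1\}^\ell$ and let $p=\Dec(c)$. Let $g=2^\ell X_p(x)$ if $p\in S(\Pi)$ and $\Enc(p)=c$, and let $g=0$ otherwise. Then $\EE[g\mid x]=\sum_{p\in S(\Pi)}X_p(x)$, which gives the required correlations. Moreover,
\[|g|\le(2^{-16}\sqrt n)^d\le\big(2^{-14}\sqrt{n/6}\big)^d\le2^{-7n}\sqrt N.\qedhere\]
\end{proof}

\subsection{Calibration}\label{sec:calibration}
The corrector above has magnitude $2^\ell$, which is too large for longer arguments. We now reduce this to $2^{\ell/2+O(n)}$. The plan is to place the input among polynomially many other points, and to weight those points so that the accuracy equations hold exactly on each such group. This requires that no linear combination of the arguments be very small on the whole group. A polynomial in $\V$ can vanish on most of $\{\pm1\}^\Ed$, so we first pass to a fine grid.

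Let $q=2^{n^2}$ and $A=\{(2a+1-q)/q:0\le a<q\}\subset[-1,1]$. We identify $A^\Ed$ with the group $\mathbb Z_q^\Ed$, and write $\oplus$ and $\ominus$ for its operations. Given $x$, generate $z\in A^\Ed$ one coordinate at a time: draw $u$ uniformly from $A$, let $z_{ij}=u$ with probability $(1+x_{ij}u)/2$, and let $z_{ij}=-u$ otherwise. This uses a fixed, polynomial number of fair bits. We have $\Pr[z_{ij}=u\mid x]=(1+x_{ij}u)/q$. Hence $z$ is uniform, and given $z$ the $x_{ij}$ are independent with means $z_{ij}$. In particular,
\begin{equation}\label{eq:grid}
\EE[X(x)\mid z]=X(z)\qquad\text{for all }X\in\V.
\end{equation}

\begin{lemma}\label{lem:anti}
If $X\in\V$ is nonzero and $z$ is uniform on $A^\Ed$, then $|X(z)|>4^{-n}\|X\|$ with probability at least $1/2$.
\end{lemma}

The proof is in Appendix~\ref{app:correctors}.

Let $H$ be a list of elements of $A^\Ed$, and let $W=4^n2^{\lceil\ell/2\rceil}$, with $\ell$ as in Lemma~\ref{lem:code}. Call $y\in A^\Ed$ \emph{solvable} if there are weights $(w_h)_{h\in H}$ with
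\begin{equation}\label{eq:lp}
\sum_{h\in H}|w_h|\le W\qquad\text{and}\qquad\sum_{h\in H}w_hX_\T(y\oplus h)=X_\T(\one)\quad\text{for all }\T\in\Pi.
\end{equation}
This is a linear program. Fix a deterministic polynomial-time algorithm for it, and let $w(y)$ be the solution it returns. If $y$ is not solvable, let $w(y)=0$. Define
\[g_H(z)=\sum_{h\in H}w_h(z\ominus h).\]
Then $|g_H|\le|H|W$, and $g_H$ is computable in time $\mathrm{poly}(s,|H|)$. Use \eqref{eq:grid}, and substitute $y=z\ominus h$ in each term. For $\T\in\Pi$, this gives
\begin{equation}\label{eq:gh}
\EE[g_H(z)X_\T(x)]=\EE_y\Big[\sum_{h\in H}w_h(y)X_\T(y\oplus h)\Big]=\Pr_y[y\text{ is solvable}]\cdot X_\T(\one).
\end{equation}

It remains to choose $H$. Call a list of $t$-bit strings \emph{$t$-hitting} if it contains an accepted input of every Boolean circuit that has $t$ inputs, has at most $t$ gates, and accepts at least half of all inputs. There are $2^{O(t\log t)}$ such circuits. So for large $t$, a list of $t^2$ random strings is $t$-hitting with probability at least $1-2^{-t}$. We read a long enough string as an element of $A^\Ed$ by using its first $n^2|\Ed|$ bits.

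\begin{lemma}\label{lem:solvable}
There is an absolute integer constant $c$ such that if $H$ is $s^c$-hitting, then every $y\in A^\Ed$ is solvable.
\end{lemma}
\begin{proof}
Suppose that $y$ is not solvable. Let $b=(X_\T(\one))_{\T\in\Pi}$ and $b_h=(X_\T(y\oplus h))_{\T\in\Pi}$. Then $b$ lies outside the convex hull of the points $\pm Wb_h$. By the separating hyperplane theorem, some $v\in\RR^\Pi$ satisfies
\begin{equation}\label{eq:dual}
v\cdot b=1\qquad\text{and}\qquad|v\cdot b_h|\le1/W\quad\text{for all }h\in H.
\end{equation}
A minimal face of this polyhedron is an affine space cut out by at most $|\Pi|$ of its constraints, taken as equations. Each constraint has $\mathrm{poly}(s)$ bits. By Cramer's rule, we may therefore take $v$ to be rational with $\mathrm{poly}(s)$ bits, where the polynomial does not depend on $H$.

Let $X=\sum_\T v_\T X_\T$. Its coefficients sum to $1$, and by Lemma~\ref{lem:code} at most $2^\ell$ of them are nonzero. By Cauchy--Schwarz, $\|X\|\ge2^{-\ell/2}$. By Lemma~\ref{lem:anti}, at least half of all $h\in A^\Ed$ satisfy
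\[|X(y\oplus h)|>4^{-n}2^{-\ell/2}\ge1/W.\]
A Boolean circuit with $\Pi$, $v$ and $y$ built in can test whether $|X(y\oplus h)|>1/W$ using at most $s^c$ gates, for an absolute constant $c$. Some $h\in H$ passes this test, which contradicts \eqref{eq:dual}.
\end{proof}

If $H$ is drawn at random, then on average the probability in \eqref{eq:gh} may fall short of $1$ by a small unknown amount. The following lemma, also proved in Appendix~\ref{app:correctors}, lets us make up the difference exactly while keeping the corrector bounded.

\begin{lemma}\label{lem:coin}
Given fair bits and a coin with unknown probability of heads $\theta\le1/4$, one can generate a bit with mean $\theta/(1-\theta)$. The expected number of flips and the expected additional work are bounded by absolute constants.
\end{lemma}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:worst}]
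Let $s=s(\Pi)$, except that in Theorem~\ref{thm:worst}(a) we let $s=s(\Pi)+\lceil\log_2(1/\delta)\rceil$. Call $\Pi$ \emph{short} if $s\le2^{\gamma n}$, where $\gamma>0$ is a constant chosen below. For Theorem~\ref{thm:worst}(c), instead call $\Pi$ short if $\log_2s\le2^{-20}\sqrt n$. In each case, subsets of short sets are short, and short sets have $|\Pi|<2^n$ and $n\ge8$.

If $\Pi$ is not short, we output $Y$ itself. Dynamic programming over subsets of $[n]$ computes $Y$ in time $2^{O(n)}$. This is $s^{O(\log s)}$ in part (c) and $\mathrm{poly}(s)$ in the other cases. If $\Pi$ is short, we build a corrector for $\{X_\T:\T\in\Pi\}$ and apply Proposition~\ref{prop:lift}. Then \eqref{eq:acc} holds for every $\Pi$. Equation~\eqref{eq:self} is trivial if $\Pi'$ is not short, and follows from Proposition~\ref{prop:lift} if it is. So we only need correctors for short sets.

Claim~\ref{claim:sample} gives the corrector for part (c). In the other cases we let $t=s^c$ and use a list $H$ of $t^{O(1)}$ strings of length $t$. Choose $\gamma\le2^{-47}$ small enough that short sets have $|H|\le2^{n-2}$, and that $t\ge n\ge1/\gamma$ is large enough for the bound on random lists. By Lemma~\ref{lem:code},
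\[2^\ell\le(2^{-43}n)^d\le(2^{-40}n/6)^d\le2^{-20n}N,\]
and therefore
\begin{equation}\label{eq:size}
2|g_H|\le2|H|W\le8^n2^{\ell/2}\le2^{-7n}\sqrt N.
\end{equation}
By \eqref{eq:gh}, \eqref{eq:size} and Lemma~\ref{lem:solvable}, $g_H$ is a corrector whenever $H$ is $t$-hitting.

For Theorem~\ref{thm:worst}(a), divide the tape into consecutive lists $H_1,H_2,\dots$, where $H_t$ has $t^2$ strings of length $t$, and use $H=H_t$. We only use values $t\ge1+\log_2(1/\delta)$. The probability that any list we ever use fails to be hitting is at most the sum of $2^{-t}$ over these $t$, which is at most $\delta$. The bound \eqref{eq:size} holds for every tape, so the algorithm is always well defined.

For Theorem~\ref{thm:worst}(b), we use the theorem of \citet{iw}. Under the stated hypothesis, it gives a generator with seed length $O(\log t)$, computable in time $\mathrm{poly}(t)$, that changes the acceptance probability of every circuit of size $t$ by at most $1/4$. The list of all its outputs is $t$-hitting.

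For Theorem~\ref{thm:main}, draw a list $H$ of $t^2$ strings from $\omega'$. Let $\theta$ be the probability, over both $H$ and a uniform $y$, that $y$ is not solvable. Then $\theta\le2^{-t}\le1/4$. We can flip a coin with bias $\theta$ in time $\mathrm{poly}(s)$, by drawing a fresh pair $(H,y)$ and testing \eqref{eq:lp}. Use Lemma~\ref{lem:coin} to generate a bit $B$ with mean $\theta/(1-\theta)$, independent of $(x,z,H)$, and let $g=(1+B)g_H(z)$. Averaging \eqref{eq:gh} over $H$ gives
\[\EE[g\,X_\T(x)]=\Big(1+\frac{\theta}{1-\theta}\Big)(1-\theta)X_\T(\one)=X_\T(\one).\]
By \eqref{eq:size}, $g$ is a corrector, and its expected running time is $\mathrm{poly}(s)$. All of its random bits come from $\Sigma$ through Lemma~\ref{lem:bits}, so the resulting heuristic estimator is deterministic.
\end{proof}

\section{Linear merges without the condition number}\label{sec:linear}
One may prefer a merge that is a linear combination of the arguments. Exact accuracy is then $\mathsf{\#P}$-hard \citep[Theorem 4.9 and the discussion after it]{chlnx}, but the condition number is still unnecessary. Following \citet{chlnx}, we call $f$ \emph{$(\varepsilon,X)$-accurate} if
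\[\big(\EE[(Y-f)X]\big)^2\le\varepsilon^2\,\EE[X^2]\,\EE[f^2].\]
As in their algorithm, we treat uniform sampling from $S(\T)$ and spectral computations on an $m\times m$ matrix as exact polynomial-time steps.

\begin{theorem}\label{thm:linear}
Given pairing structures $\T_1,\dots,\T_m$ and $\delta,\varepsilon\in(0,1)$, a randomized algorithm samples $O(m^2\varepsilon^{-4}\log(2m/\delta))$ pairings and outputs a linear combination $f$ of the $X_{\T_i}$. With probability at least $1-\delta$, $f$ is $(\varepsilon,X)$-accurate for every $X\in\{1,X_{\T_1},\dots,X_{\T_m},f\}$. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

The algorithm estimates the correlation matrix, drops the eigenvectors with small eigenvalues, and regresses on the rest. The regression that remains is well conditioned, which gives self-accuracy. The dropped directions have small variance and so have little covariance with $Y$, which gives accuracy for each argument. The details are in Appendix~\ref{app:linear}.

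\section{Future directions}\label{sec:future}
\citet{chlnx} raise both computational and conceptual objections to accuracy as a requirement on heuristic estimators. For pairing structures, our results largely remove the computational objection. They add weight to the conceptual ones. Our exact estimator draws on a signal that no argument mentions, and then adds noise on purpose. Its running time has an enormous exponent. It meets the formal requirements, but it is hardly a model of good reasoning. It would be useful to find a natural property that excludes it and admits the merge of Theorem~\ref{thm:linear}.

Two technical questions also remain. The first is whether the hypothesis in Theorem~\ref{thm:worst}(b) can be removed. The second is whether exact merges exist for estimation problems in which short arguments explain a constant fraction of the variance, so that no large surplus is available.

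\appendix
\section{Details omitted from Section~\ref{sec:correctors}}\label{app:correctors}
\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $u$ be uniform on $[-1,1]^\Ed$. \citet{ball} shows that every hyperplane section of a unit cube has volume at most $\sqrt2$. So for any unit vector $a$, the density of $a\cdot u$ is at most $1$, and
\begin{equation}\label{eq:ball}
\EE\,|a\cdot u|^{-1/2}\le\int_{-1/2}^{1/2}|t|^{-1/2}\,dt<3.
\end{equation}
We claim that $\EE\,|X(u)|^{-1/2}\le3^k$ whenever $X$ is a linear combination of the pairing monomials of a set of $2k$ indices and $\|X\|=1$. This is clear for $k=0$. For $k\ge1$, fix an index $i$ and sort the pairings by the partner of $i$:
\[X=\sum_j\alpha_ju_{ij}X_j,\qquad\sum_j\alpha_j^2=1,\qquad\|X_j\|=1.\]
Here we keep only terms with $\alpha_j\ne0$, and $X_j$ involves the $2k-2$ indices other than $i$ and $j$. Condition on all variables whose pair avoids $i$. By \eqref{eq:ball}, the convexity of $t\mapsto t^{-1/4}$, and induction,
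\[\EE\,|X(u)|^{-1/2}\le3\,\EE\Big[\Big(\sum_j\alpha_j^2X_j(u)^2\Big)^{-1/4}\Big]\le3\sum_j\alpha_j^2\,\EE\,|X_j(u)|^{-1/2}\le3^k.\]

Now let $X\in\V$ with $\|X\|=1$. By Markov's inequality, $|X(u)|>3^{-n}/4$ with probability at least $1/2$. Round each coordinate of $u$ to the nearest point of $A$. The result $z$ is uniform on $A^\Ed$, and each monomial moves by at most $d/q$. The absolute values of the coefficients of $X$ sum to at most $\sqrt N\le n^{n/4}$. Since $n\ge8$,
\[|X(z)-X(u)|\le d\,n^{n/4}2^{-n^2}\le3^{-n}/8.\]
Thus $|X(z)|>3^{-n}/8\ge4^{-n}$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
We follow the method of \citet{huber}. Start with $i=1$ and $C=1$, and run the following stage for $j=2,3,\dots$.
\begin{enumerate}[label=(\arabic*)]
\item While $0<i<j^2$, flip the coin. On heads, decrease $i$ by one. On tails, increase $i$ by one with probability $1/C$.
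\item If $i=0$, output $1$.
\item Otherwise, with probability $(1+j^{-2})^{-j^2}$, multiply $C$ by $1+j^{-2}$ and go to the next stage. With the remaining probability, output $0$.
\end{enumerate}
We always have $C\le\exp(\sum_{j\ge2}j^{-2})<2$. In step (1), the drift of $i$ is $(1-\theta)/C-\theta\ge1/8$. So stage $j$ takes at most $8j^2$ flips and $\mathrm{poly}(j)$ work in expectation. Since $(1+j^{-2})^{j^2}\ge2$, stage $j$ is reached with probability at most $2^{2-j}$. This gives the bounds on cost.

Let $\varphi=\theta/(1-\theta)\le1/3$. Consider the quantity $(C\varphi)^i\in[0,1]$, with $0^0=1$, and replace it by the output once we stop. Its conditional mean is unchanged by each flip in step (1), because
\[\theta(C\varphi)^{i-1}+\frac{1-\theta}{C}(C\varphi)^{i+1}=\Big(\frac{1-\theta}{C}+\theta\Big)(C\varphi)^i.\]
It is unchanged by step (2). Its conditional mean is also unchanged by step (3), where $i=j^2$. It is therefore a bounded martingale, and the output has mean $\varphi$.
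\end{proof}

\section{Details omitted from Section~\ref{sec:linear}}\label{app:linear}
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $S_i=S(\T_i)$ and $\tilde X_i=X_{\T_i}/\sqrt{|S_i|}$. For each pairing $p$, define $a(p)\in\RR^m$ by $a_i(p)=\ind{p\in S_i}/\sqrt{|S_i|}$. The correlation matrix of the arguments is $C=\sum_pa(p)a(p)^\top$. The vector $b=\sum_pa(p)$ has entries $b_i=\sqrt{|S_i|}=\EE[Y\tilde X_i]$, which we can compute. Set
\[\eta=\frac\varepsilon8,\qquad\mu=\frac{\varepsilon^2}{32m},\qquad k=\Big\lceil\frac{6m\ln(2m/\delta)}{\mu\eta^2}\Big\rceil.\]

\emph{The algorithm.} Choose $i\in[m]$ uniformly and then $p\in S_i$ uniformly. This selects $p$ with probability $\|a(p)\|^2/m$. From $k$ independent samples, form
\[\hat C=\frac mk\sum_{j=1}^k\frac{a(p_j)a(p_j)^\top}{\|a(p_j)\|^2},\]
which has mean $C$ and trace $m$. Let $P$ project onto the span of the eigenvectors of $\hat C$ with eigenvalue at least $\mu$. Let $\beta=\hat C^+Pb$, and output $f=\sum_i\beta_i\tilde X_i$. This has mean zero, so it is $1$-accurate.

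\emph{Concentration.} Write $\mathrm{Id}$ for the $m\times m$ identity. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp}, the average of $k$ independent positive semidefinite matrices with mean $\mathrm{Id}$ and norm at most $R$ is within $\eta$ of $\mathrm{Id}$ in spectral norm, except with probability $2m\exp(-\eta^2k/(3R))$. Apply this to the matrices
\[(C+\mu\,\mathrm{Id})^{-1/2}\Big(m\frac{a(p_j)a(p_j)^\top}{\|a(p_j)\|^2}+\mu\,\mathrm{Id}\Big)(C+\mu\,\mathrm{Id})^{-1/2},\]
with $R=2m/\mu$. Let $\|v\|_*^2=v^\top Cv+\mu\|v\|^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
|u^\top(\hat C-C)v|\le\eta\|u\|_*\|v\|_*\qquad\text{for all }u,v\in\RR^m.
\end{equation}
Assume that \eqref{eq:conc} holds.

\emph{Self-accuracy.} Let $Q=\EE[f^2]=\beta^\top C\beta$ and $\hat Q=\beta^\top\hat C\beta$. Since $\hat C\beta=Pb$ and $P\beta=\beta$, we have $\hat Q=\beta^\top b=\EE[Yf]$ and $\mu\|\beta\|^2\le\hat Q$. So \eqref{eq:conc} gives $|\hat Q-Q|\le\eta(Q+\hat Q)$. It follows that $\hat Q\le2Q$, that $\|\beta\|_*^2\le3Q$, and that
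\[|\EE[(Y-f)f]|=|\hat Q-Q|\le3\eta Q\le\varepsilon Q.\]

\emph{Accuracy for each argument.} Let $v=b-Pb$. Then $v^\top\hat Cv\le\mu\|v\|^2$, so \eqref{eq:conc} gives $v^\top Cv\le2\mu\|v\|^2$. At most $\sum_i|S_i|=\|b\|^2$ pairings have $a(p)\ne0$. By Cauchy--Schwarz,
\[\|v\|^2=v\cdot b=\sum_pv\cdot a(p)\le\|b\|\sqrt{v^\top Cv}\le\sqrt{2\mu}\,\|b\|\,\|v\|.\]
Hence $\|v\|^2\le2\mu\|b\|^2$, and in particular $\|Pb\|^2\ge\|b\|^2/2$. The eigenvalues of $\hat C$ are at most $m$, so $\hat Q\ge\|Pb\|^2/m$. Thus $\|b\|^2\le2m\hat Q\le4mQ$, which gives $\|v\|^2\le8\mu mQ=\varepsilon^2Q/4$.

Finally, $\EE[(Y-f)\tilde X_i]$ is the $i$-th entry of $b-C\beta=v+(\hat C-C)\beta$. The $i$-th standard basis vector has $\|\cdot\|_*^2=1+\mu\le2$. By \eqref{eq:conc},
\[|\EE[(Y-f)\tilde X_i]|\le\frac\varepsilon2\sqrt Q+\eta\sqrt{6Q}\le\varepsilon\sqrt Q.\]
Since $\EE[\tilde X_i^2]=1$, this is $(\varepsilon,X_{\T_i})$-accuracy.
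\end{proof}
\end{document}
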